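\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EP}{\mathcal{E}^{\mathsf{P}}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of Best-of-Both-Worlds Guarantees\\ for Constrained MDPs with Long-Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{online learning} in episodic \emph{constrained Markov decision processes} with unknown transitions. \citet{germano} proved that a single algorithm, which is not told the Slater parameter $\rho$, can cope with both \emph{stochastic} and \emph{adversarial} long-term constraints. We give a short proof of their theorem. Two ordinary no-regret learners play the Lagrangian game. Whenever the observed violation reaches a threshold, both are restarted and the weight of the reward is halved. Every completed phase then has negative regret, and these phases pay for the last one because $1+2+\dots+2^{J-1}=2^J-1$. The proof relies only on the Azuma--Hoeffding inequality and the regret bound of exponential weights. It treats the three cases of the theorem at once, with $\tO(\sqrt T)$ error terms that do not depend on $\rho$.
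\end{abstract}

\section{Introduction}

A \emph{constrained Markov decision process} (CMDP) \citep{altman} models an agent that collects rewards while keeping several costs under control. In the online problem with \emph{long-term} constraints, the agent plays $T$ episodes of length $L$ without knowing the transitions. It is judged by its \emph{regret} and by its cumulative \emph{violation} of $m$ constraints. If an adversary picks the constraints, the two cannot both be sublinear \citep{mannor}, so one asks for a fraction of the optimal reward instead.

The \emph{best-of-both-worlds} theorem of \citet[Section~5]{germano} is stated in terms of the largest margin $\rho$ by which the constraints can be met. Let $\zeta:=20mL^2/\rho^2$. One algorithm, which knows neither $\rho$ nor how rewards and constraints are generated, achieves the following with high probability.
\begin{itemize}
\item[(a)] If the constraints are stochastic and $\zeta\le T^{1/4}$, regret and violation are $\tO(\zeta\sqrt T)$.
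\item[(b)] If the constraints are stochastic and $\zeta>T^{1/4}$, regret and violation are $\tO(T^{3/4})$.
\item[(c)] If the constraints are adversarial and $\zeta\le T^{1/4}$, the violation is $\tO(\zeta\sqrt T)$, and the reward is at least a fraction $\rho/(L+\rho)$ of the optimum, up to $\tO(\zeta\sqrt T)$.
\end{itemize}

The difficulty is a circularity. The regret of the primal learner grows with the Lagrange multipliers, and the multipliers grow with the violation that this regret permits. Germano et al.\ break the circle by proving regret bounds on every interval and deducing that the multipliers stay below $\zeta$. Case (b) takes a second argument. Later works remove the dependence on $\rho$, using adaptively weighted estimates of the constraints \citep{stradi} or an exponential potential with a compensating regularizer \citep{yulee,yuwei}. Appendix~\ref{app:rel} discusses these works and the ideas that we borrow.

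In this paper, we avoid the circularity by fixing the scale of the game within each \emph{phase}. In phase $j$ the reward has weight $2^{-j}$, and adding the regret bounds of the two players gives
\[
2^{-j}\cdot(\text{regret in phase }j)+(\text{violation in phase }j)\le\cE,\qquad \cE=\tO(\sqrt T).
\]
The phase ends when its violation reaches $2\cE$, at which point its regret is at most $-2^j\cE$. Summing over the phases bounds the total regret by $\cE$. Since regret is never below $-LT$, there are only logarithmically many phases, and this bounds the violation.

The argument needs no interval regret, adaptive step size, drift analysis, estimate of the constraints, or case distinction on $\rho$; see Table~\ref{tab}. It proves (a)--(c) with every error term replaced by $\tO(\sqrt T)$. Rates free of $\rho$ are already known from the later works above, so our contribution is the proof.

Our algorithm differs from PDGD-OPS, the one used by Germano et al. For readers interested in that particular algorithm, Appendix~\ref{app:pdgd} proves (a)--(c) for it too, by condensing their argument. Nothing else depends on that appendix.

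\begin{table}[ht]
\centering\small
\caption{What each analysis uses. The last column is the rate for stochastic constraints when $\rho=0$. $^\dagger$Allows bandit feedback, but uses a more demanding adversarial margin. $^\ddagger$For online convex optimization; \citet{yuwei} carry the method to CMDPs.}
\label{tab}
\begin{tabular}{llll}
\toprule
 & primal guarantee & control of the violation & rate\\
\midrule
\citet{germano} & scale-adaptive interval regret & bound on the multipliers & $T^{3/4}$\\
\citet{stradi}$^\dagger$ & regret on moving polytopes & weighted constraint estimates & $\sqrt T$\\
\citet{yulee}$^\ddagger$ & scale-adaptive regret & regularized Lyapunov drift & $\sqrt T$\\
This paper & ordinary regret & counting the phases & $\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We work in the model of \citet{germano}, which we recall here.

\subsection{Constrained Markov Decision Processes}

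The finite state space $X$ is split into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $A$ is a finite set of actions. The unknown transition function $P$ leads from each layer to the next. Vectors are indexed by the pairs $(x,a)$ with $x\ne x_L$.

At the start of episode $t\in[T]$, the environment fixes a reward vector $r_t$ with entries in $[0,1]$ and a constraint matrix $G_t$, whose columns $g_{t,1},\dots,g_{t,m}$ have entries in $[-1,1]$. Without seeing them, the learner picks a policy $\pi_t$ and follows it from $x_0$ to $x_L$. It then observes $r_t$ and $G_t$. We write $z_t$ for the indicator vector of the $L$ pairs visited.

The constraints are \emph{stochastic} if each $G_t$ is drawn from one fixed distribution, independently of earlier episodes. In that case $\overline G$ is its mean. They are \emph{adversarial} if $G_t$ may depend arbitrarily on earlier episodes, and then $\overline G:=\frac1T\sum_tG_t$. The same two options for the rewards define $\overline r$. All our results hold for both kinds of rewards.

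\subsection{Occupancy Measures}

The \emph{occupancy measure} $q$ of a policy gives the probability $q(x,a)$ that it visits $(x,a)$. These vectors form a convex polytope $\Delta(M)$ \citep{altman}, and each has $\|q\|_1=L$. We write $q_t$ for the occupancy measure of $\pi_t$.

\subsection{Cumulative Regret and Constraint Violation}

Let $q^*$ attain $\OPT:=\max\{\overline r^\top q: q\in\Delta(M),\ \overline G^\top q\le0\}$. The regret and the violation are
\[
R_T:=T\cdot\OPT-\sum_{t=1}^Tr_t^\top q_t,\qquad V_T:=\max_{i\in[m]}\sum_{t=1}^Tg_{t,i}^\top q_t .
\]

\subsection{Feasibility Parameter}

For stochastic and adversarial constraints, respectively, let
\[
\rho:=\max_{q\in\Delta(M)}\min_{i\in[m]}-[\overline G^\top q]_i
\qquad\text{and}\qquad
\rho:=\max_{q\in\Delta(M)}\min_{t\in[T]}\min_{i\in[m]}-g_{t,i}^\top q,
\]
and let $q^\circ$ be a maximizer. As in the original theorem, $\rho\in[0,L]$; the value $0$ is allowed. The next definition lets us treat the two settings together.

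\begin{definition}[Safe occupancy measure]
A measure $q\in\Delta(M)$ is \emph{safe} if $\overline G^\top q\le0$ (stochastic constraints), or if $G_t^\top q\le0$ for all $t$ (adversarial constraints).
\end{definition}
In particular, $q^\circ$ is safe.

\subsection{Parameters and Standard Tools}

Given a confidence $\delta\in(0,1)$, set
\begin{gather*}
\iota:=\ln\frac{5mT^2|X||A|}{\delta},\qquad \eta:=\frac1L\sqrt{\frac{2\iota}{T}},\qquad \epsilon:=L\sqrt{2T\iota},\\
\EP:=7L|X|\sqrt{|A|T\iota},\qquad \cE:=3\EP+3\epsilon .
\end{gather*}
Note that $\iota\ge1$ and $L\le\epsilon\le\cE/3$. We use two textbook facts \citep[Lemma~A.7 and Theorem~2.2]{cbl}.

\begin{fact}[Azuma--Hoeffding]\label{f:az}
Let $(\mathcal F_t)$ be a filtration, and let $Y_t\in[-c,c]$ be $\mathcal F_{t+1}$-measurable. For each $\theta>0$, with probability at least $1-e^{-\theta}$, we have $\sum_{t=1}^T(Y_t-\mathbb E[Y_t\mid\mathcal F_t])\le c\sqrt{2T\theta}$.
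\end{fact}

\begin{fact}[Exponential weights]\label{f:ew}
Let $w_1,\dots,w_\tau\in[-L,L]^K$, where $\tau\le T$ and $\ln K\le\iota$. The distributions $p_t(i)\propto\exp(\eta\sum_{s<t}w_s(i))$ satisfy
\[
\max_i\sum_{t=1}^\tau w_t(i)-\sum_{t=1}^\tau p_t^\top w_t\le\frac{\ln K}{\eta}+\frac{\eta L^2\tau}{2}\le\epsilon .
\]
\end{fact}

\section{Constrained MDP Optimization Algorithm}

Algorithm~\ref{alg} is a repeated game between two players. The \emph{primal player} is a learner for unconstrained MDPs, described in Section~\ref{sec:primal}. The \emph{dual player} runs exponential weights on the constraints. So that it has the option of imposing no penalty, we append to $G_t$ a column $g_{t,0}:=0$. The quantities $V_T$ and $\rho$ still refer to the original $m$ columns.

\begin{algorithm}[ht]
\caption{Halve-and-Restart}\label{alg}
\begin{algorithmic}[1]
\Require $T,X,A,m,\delta$
\State $j\gets0$; $S\gets0\in\mathbb R^{m+1}$; start the primal player
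\For{$t=1,\dots,T$}
\State Let $y_t$ be the distribution on $\{0,\dots,m\}$ with $y_t(i)\propto\exp(\eta S_i)$
\State Play the primal player's policy $\pi_t$; observe $z_t$, $r_t$, $G_t$
\State Give the primal player the trajectory and the payoff vector $u_t:=\frac13(\mathbf 1+2^{-j}r_t-G_ty_t)$
\State $S\gets S+G_t^\top z_t$
\If{$\max_iS_i\ge2\cE$}
\State $j\gets j+1$; $S\gets0$; restart the primal player from scratch
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The entries of $u_t$ lie in $[0,1]$, whatever the value of $j$. \emph{Phase} $j$ is the set $I_j$ of episodes that begin with counter $j$. Let $J\le T-1$ be the phase of episode $T$. The regret and the observed violation of a phase are
\[
R^{(j)}(q):=\sum_{t\in I_j}r_t^\top(q-q_t),\qquad v_j:=\max_{0\le i\le m}\sum_{t\in I_j}g_{t,i}^\top z_t .
\]
One episode changes each $S_i$ by at most $L$. Hence the zero column and the restart rule give
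\begin{equation}\label{eq:v}
0\le v_j\le2\cE+L\quad\text{for }j\le J,\qquad\qquad v_j\ge2\cE\quad\text{for }j<J.
\end{equation}

\section{Adversarial MDP Optimization Algorithm}\label{sec:primal}

The primal player only needs an ordinary high-probability regret bound against an adaptive adversary. We use a tabular form of \emph{optimistic policy optimization} \citep{cai,shani}, which runs exponential weights in every state. In this section, episodes are numbered from the moment the player is started.

\paragraph{Transition Estimates} Let $N_t(x,a)$ count the visits to $(x,a)\in X_k\times A$ before episode $t$. Let $\overline P_t(\cdot|x,a)$ be the empirical distribution of the next state over those visits, or the uniform distribution on $X_{k+1}$ if there were none. The bonus is
\[
b_t(x,a):=L\sqrt{\frac{|X_{k+1}|\,\iota}{\max\{1,N_t(x,a)\}}}.
\]

\paragraph{Update} The player uses $\pi_t(a|x)\propto\exp(\eta\sum_{s<t}Q_s(x,a))$. After receiving $u_t$, it sets $W_t(x_L):=0$ and computes, for $k=L-1,\dots,0$ and $x\in X_k$,
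\[
Q_t(x,a):=\min\big\{L-k,\ (u_t+b_t+\overline P_tW_t)(x,a)\big\},\qquad W_t(x):=\sum_a\pi_t(a|x)Q_t(x,a).
\]
Here $(PW)(x,a):=\sum_{x'}P(x'|x,a)W(x')$, and likewise for $\overline P_t$.

The following guarantee is standard and does not involve constraints. Appendix~\ref{app:primal} proves it to keep the paper self-contained.

\begin{lemma}\label{lem:primal}
Suppose that each $u_t$ has entries in $[0,1]$ and is fixed, possibly adaptively, before the trajectory of episode $t$ is drawn. With probability at least $1-T|X||A|e^{-\iota}$,
\[
\sum_{t=1}^\tau u_t^\top(q-q_t)\le\EP\qquad\text{for all }\tau\le T\text{ and }q\in\Delta(M).
\]
\end{lemma}

\section{Theoretical Results}\label{sec:results}

We first state one guarantee that holds in every setting, and then specialize it by choosing the comparator. Complete proofs are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
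\[
T\,\overline r^\top q-\sum_{t=1}^Tr_t^\top q_t\le2\cE\quad\text{for every safe }q,\qquad\text{and}\qquad V_T\le3\cE\log_2(2T).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The two regret bounds add up to $R^{(j)}(q)\le2^j(\cE-v_j)$. By \eqref{eq:v}, this is at most $-2^j\cE$ for $j<J$ and at most $2^J\cE$ for $j=J$. These bounds sum to $\cE$. The same inequality forces $2^J\le T$, and each phase contributes at most $2\cE+L$ to the observed violation.
\end{proof}

\subsection{Stochastic Constraints Setting}

Here $q^*$ itself is safe.

\begin{theorem}\label{thm:stoc}
For stochastic constraints and any $\rho\ge0$, with probability at least $1-\delta$, Algorithm~\ref{alg} has
\[
R_T\le2\cE,\qquad V_T\le3\cE\log_2(2T).
\]
\end{theorem}

Since $\cE=\tO(\sqrt T)$ and $\zeta\ge20$, this contains both (a) and (b).

\subsection{Adversarial Constraints Setting}

Here a suitable mixture of $q^*$ and $q^\circ$ is safe, and we obtain (c).

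\begin{theorem}\label{thm:adv}
For adversarial constraints and any $\rho\ge0$, with probability at least $1-\delta$, Algorithm~\ref{alg} has
\[
\sum_{t=1}^Tr_t^\top q_t\ge\frac{\rho}{L+\rho}\,T\cdot\OPT-2\cE,\qquad V_T\le3\cE\log_2(2T).
\]
\end{theorem}

No polynomial factor in the size of the instance is lost. Up to logarithms, $\cE$ is $L|X|\sqrt{|A|T}$, the transition estimation error that appears in every regret and violation bound of \citet{germano}. Our violation bound has a factor $\log_2(2T)$ that theirs does not have, and it has no factor $\zeta$.

\appendix

\section{Related Works}\label{app:rel}

\paragraph{Online Learning in MDPs} Running an experts algorithm in each state goes back to \citet{evendar}. With unknown transitions and adversarial payoffs, \citet{rm} obtain $\tO(\sqrt T)$ regret by optimizing over occupancy measures. \citet{cai} and \citet{shani} develop optimistic policy optimization. Section~\ref{sec:primal} and Appendix~\ref{app:primal} follow their method, and we claim no novelty there.

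\paragraph{Online Learning in CMDPs} The model and the theorem are due to \citet{germano}. We also take from them the mixture used for Theorem~\ref{thm:adv}. \citet{stradi} obtain $\tO(\sqrt T)$ bounds without Slater's condition, using constraint estimates of the kind introduced for bandits by \citet{beyond}. They also handle bandit feedback and positive violation, which we do not consider. Their estimates have weights that depend on the past violation, and the stochastic case needs an induction showing that these weights remain uniform. Their adversarial margin must hold at every pair visited by the feasible policy, so their fraction of the optimum can be smaller than the one in (c). \citet{yuwei} obtain $\tO(\sqrt T)$ bounds in linear CMDPs by combining the method of \citet{yulee} with adaptive follow-the-regularized-leader.

\paragraph{Online Learning with Constraints} The Lagrangian game between two black-box learners is used by \citet{immorlica} and \citet{unifying}. The latter switch once, when the violation is too large, to a recovery phase that ignores the reward. \citet{notenough} show that plain no-regret learners may fail to control the violation in the usual primal-dual template. That template has no restarts, so there is no conflict with our result.

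The closest analyses to ours are those of \citet{sinha} and \citet{yulee}. \citet{sinha} play an exponentially growing penalty against the trivial linear lower bound on the regret. Our count of the phases is a discrete form of this idea. Their argument needs a comparator that is feasible in every round. \citet{yulee} reach stochastic constraints by subtracting an adaptive regularizer in the dual update, designed to offset both an AdaGrad regret term and a supermartingale deviation. In our proof all payoffs have a fixed range, so there is nothing to offset.

The restarts have precedents as well. In stochastic contextual bandits, \citet{chzhen} restart with a doubled dual step size when the costs exceed a threshold. Restarting only when the regret is known to be negative is a device from bandit convex optimization \citep{bubeck}. What we add is the observation that, with halved reward weights, a violation threshold certifies enough negative regret for the completed phases to pay for the next one.

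\section{Events}\label{app:events}

This appendix collects the high-probability statements used for Algorithm~\ref{alg}. We set $I_j:=\emptyset$ for $J<j<T$.

\begin{lemma}\label{lem:events}
With probability at least $1-\delta$, the following hold for all $j<T$, all $i\in[m]$, and all safe $q$:
\begin{align}
\textstyle\sum_{t\in I_j}u_t^\top(q-q_t)&\le\EP,\tag{E1}\label{E1}\\
\textstyle\sum_{t\in I_j}y_t^\top G_t^\top(z_t-q_t)&\le\epsilon,\tag{E2}\label{E2}\\
\textstyle\sum_{t=1}^Tg_{t,i}^\top(q_t-z_t)&\le\epsilon,\tag{E3}\label{E3}\\
\textstyle\sum_{t\in I_j}y_t^\top G_t^\top q&\le\epsilon,\tag{E4}\label{E4}\\
\textstyle\sum_{t=1}^T(\overline r-r_t)^\top q&\le\epsilon.\tag{E5}\label{E5}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal H_t$ be the history before episode $t$, and let $\mathcal H_t^+$ also include $r_t$ and $G_t$. Then $\mathcal H_t$ determines $\pi_t$, $y_t$, and the phase of $t$. Moreover, $\mathcal H_t^+$ determines $u_t$, and $\mathbb E[z_t\mid\mathcal H_t^+]=q_t$. We always apply Fact~\ref{f:az} with $\theta=\iota$.

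For \eqref{E1}, condition on the history at the start of phase $j$ and apply Lemma~\ref{lem:primal} to the new primal player. Formally, we extend its run to $T$ episodes with zero payoffs. The lemma covers all prefixes, so the random length of the phase is harmless.

For \eqref{E2} and \eqref{E3}, apply Fact~\ref{f:az} with the filtration $(\mathcal H_t^+)$ and $c=L$ to $\mathbb I\{t\in I_j\}\,y_t^\top G_t^\top z_t$ and to $-g_{t,i}^\top z_t$.

For adversarial constraints, every term of \eqref{E4} is nonpositive. For stochastic constraints, apply Fact~\ref{f:az} with $(\mathcal H_t)$ and $c=1$ to each coordinate of $\mathbb I\{t\in I_j\}\,G_ty_t$. Every coordinate of $\sum_{t\in I_j}(G_t-\overline G)y_t$ is then at most $\epsilon/L$. Taking the inner product with $q$ gives \eqref{E4}, because $q\ge0$, $\|q\|_1=L$, and $\overline G^\top q\le0$.

For adversarial rewards, the sum in \eqref{E5} is zero. For stochastic rewards, use the same coordinatewise argument on $-r_t$.

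The total failure probability is at most $(T^2|X||A|+T+m+T|X||A|+|X||A|)\,e^{-\iota}\le\delta$.
\end{proof}

\section{Omitted Proof of Section~\ref{sec:primal}}\label{app:primal}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
\emph{Optimism.} Fix $(x,a)\in X_k\times A$ and $1\le N<T$, and put $d:=|X_{k+1}|$. The successive transitions out of $(x,a)$ can be realized as an i.i.d.\ sequence. By Hoeffding's inequality for each subset of $X_{k+1}$, the empirical law of the first $N$ of them is within $\sqrt{d\iota/N}$ of $P(\cdot|x,a)$ in total variation, except with probability $2^de^{-2d\iota}\le e^{-\iota}$. Assume that this holds for all $x,a,N$.

Since $0\le W_t\le L$, we get $|\overline P_tW_t-PW_t|\le b_t$ entrywise; for unvisited pairs this is trivial. Also, $u_t+PW_t\le L-k$ on layer $k$. Therefore the residual $e_t:=Q_t-u_t-PW_t$ satisfies
\[
0\le e_t\le2b_t .
\]

\emph{Decomposition.} For $q\in\Delta(M)$, telescoping along a trajectory gives $\sum_{x,a}q(x,a)\big(W_t(x)-(PW_t)(x,a)\big)=W_t(x_0)$. Hence
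\[
u_t^\top q=W_t(x_0)-e_t^\top q+\sum_{x,a}q(x,a)\big(Q_t(x,a)-W_t(x)\big).
\]
The last sum vanishes for $q=q_t$. By Fact~\ref{f:ew}, $\sum_{t\le\tau}(Q_t(x,a)-W_t(x))\le\epsilon$ for every pair $(x,a)$. As $e_t\ge0$, it follows that
\[
\sum_{t=1}^\tau u_t^\top(q-q_t)\le L\epsilon+\sum_{t=1}^Te_t^\top q_t .
\]

\emph{Sum of the bonuses.} The vector $e_t$ is determined before trajectory $t$ is drawn, and it always has $\|e_t\|_\infty\le L$. By Fact~\ref{f:az} with $c=L^2$, we have $\sum_te_t^\top q_t\le L\epsilon+\sum_te_t^\top z_t$, except with probability $e^{-\iota}$. Using $\sum_{h=0}^{N-1}\max\{1,h\}^{-1/2}\le2\sqrt N$ and then Cauchy--Schwarz in each layer,
\begin{align*}
\sum_{t=1}^Te_t^\top z_t\le2\sum_{t=1}^Tb_t^\top z_t
&\le4L\sum_{k<L}\sqrt{|X_{k+1}|\,\iota}\sum_{x\in X_k,\,a}\sqrt{N_{T+1}(x,a)}\\
&\le4L\sqrt{|A|T\iota}\sum_{k<L}\sqrt{|X_k||X_{k+1}|}\le4L|X|\sqrt{|A|T\iota}.
\end{align*}
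Finally, $2L\epsilon\le3L|X|\sqrt{|A|T\iota}$, so the regret is at most $\EP$. We excluded at most $(T-1)|X||A|+1\le T|X||A|$ events, each of probability at most $e^{-\iota}$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:results}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:events}, and let $q$ be safe.

\emph{One phase.} Since $\mathbf 1^\top(q-q_t)=0$, inequalities \eqref{E1} and \eqref{E4} give
\[
2^{-j}R^{(j)}(q)+\sum_{t\in I_j}y_t^\top G_t^\top q_t\le3\EP+\epsilon .
\]
Fact~\ref{f:ew} with $w_t=G_t^\top z_t$, followed by \eqref{E2}, gives
\[
v_j-\sum_{t\in I_j}y_t^\top G_t^\top q_t\le2\epsilon .
\]
Adding the two, we find $2^{-j}R^{(j)}(q)+v_j\le\cE$. By \eqref{eq:v},
\begin{equation}\label{eq:phase}
R^{(j)}(q)\le-2^j\cE\quad\text{for }j<J,\qquad\qquad R^{(J)}(q)\le2^J\cE .
\end{equation}

\emph{Regret.} Summing \eqref{eq:phase} over the phases,
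\[
\sum_{t=1}^Tr_t^\top(q-q_t)\le\Big(2^J-\sum_{j<J}2^j\Big)\cE=\cE .
\]
Adding \eqref{E5} proves the first claim.

\emph{Violation.} If $J\ge1$, then \eqref{eq:phase} with $q=q^\circ$ gives $2^{J-1}\cE\le-R^{(J-1)}(q^\circ)\le LT$. Since $\cE\ge2L$, we get $2^J\le T$, which also holds if $J=0$. By \eqref{E3} and \eqref{eq:v},
\[
V_T\le\epsilon+\sum_{j=0}^Jv_j\le\epsilon+(J+1)(2\cE+L)\le3\cE\log_2(2T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoc}]
Take $q=q^*$ in Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Let $\tilde q:=(\rho q^*+Lq^\circ)/(L+\rho)\in\Delta(M)$. It is safe, because $g_{t,i}^\top q^*\le L$ and $g_{t,i}^\top q^\circ\le-\rho$ for all $t$ and $i\in[m]$. Rewards are nonnegative, so $\overline r^\top\tilde q\ge\frac{\rho}{L+\rho}\OPT$. Take $q=\tilde q$ in Theorem~\ref{thm:main}.
\end{proof}

This completes the proof of the best-of-both-worlds theorem.

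\section{Analysis of the Original Algorithm}\label{app:pdgd}

This supplement proves (a)--(c) for PDGD-OPS itself. The idea of examining an interval on which the multipliers are large belongs to \citet{germano}. We shorten their argument by keeping the final distance term in the dual regret bound. All the claims then follow from one inequality.

\paragraph{Algorithm} Here $G_t$ has its original $m$ columns. Let $T\ge2$, $n:=|X||A|$, $\kappa:=\ln(T^2/\delta)\ge1$, and $\mathcal D:=[0,T^{1/4}]^m$. PDGD-OPS starts from $\lambda_1=0$ and a uniform $\widehat q_1$. It plays the policy induced by $\widehat q_t$, sets $\ell_t:=G_t\lambda_t-r_t$, and takes the Euclidean projected steps
\begin{align*}
\widehat q_{t+1}&=\Pi_{\Delta_t}(\widehat q_t-\eta_t\ell_t),&\eta_t&:=\frac{L}{5n\sqrt T\max_{\tau\le t}\|\ell_\tau\|_\infty},\\
\lambda_{t+1}&=\Pi_{\mathcal D}(\lambda_t+\beta G_t^\top\widehat q_t),&\beta&:=\frac1{100mn\sqrt{T\kappa}}.
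\end{align*}
The polytope $\Delta_t$ consists of the occupancy measures of all transition functions in the current confidence set of \citet{rm}. Like Germano et al., we use two estimation results of that paper, neither of which involves constraints. With probability at least $1-\delta$, $\Delta(M)\subseteq\Delta_t$ for all $t$. With probability at least $1-2\delta$, in addition,
\[
\sum_{t=1}^T\|q_t-\widehat q_t\|_1\le\cE^q=\mathcal O\big(L|X|\sqrt{|A|T\ln(Tn/\delta)}\big).
\]

\begin{theorem}
Let $\Lambda:=\zeta$ if $\zeta\le T^{1/4}$, and $\Lambda:=mT^{1/4}$ otherwise. PDGD-OPS satisfies $\|\lambda_t\|_1\le\Lambda$ for all $t\le T+1$, as well as
\[
V_T\le\frac{\min\{\zeta,T^{1/4}\}}{\beta}+\cE^q,\qquad T\,\overline r^\top q-\sum_{t=1}^Tr_t^\top q_t\le\tO(\Lambda\sqrt T)\quad\text{for every safe }q.
\]
The failure probability is at most $2\delta$, plus $2\delta$ if the constraints are stochastic, plus $\delta$ if the rewards are. Taking $q=q^*$ or $q=\tilde q$ gives (a)--(c).
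\end{theorem}

\begin{proof}
Assume the two estimation events. Let $s\le t$ be such that $\|\lambda_\tau\|_1\le\Lambda$ for all $\tau\le t$, so that $\|\ell_\tau\|_\infty\le2\Lambda$. Fix $q\in\Delta(M)$ and $\mu\in\mathcal D$, and write $D(\mu):=(\|\lambda_{t+1}-\mu\|_2^2-\|\lambda_s-\mu\|_2^2)/(2\beta)$.

The projections do not increase the distances to $q$ and $\mu$. Expand these squared distances and telescope. Since $\eta_\tau$ is nonincreasing and $\|\widehat q_\tau-q\|_2^2\le2L$, we get
\[
\sum_{\tau=s}^t\ell_\tau^\top(\widehat q_\tau-q)\le\frac L{\eta_t}+\sum_{\tau=s}^t\frac{\eta_\tau}2\|\ell_\tau\|_2^2\le2\Lambda\Big(5n+\frac L{10}\Big)\sqrt T
\]
and $D(\mu)+\sum_{\tau=s}^t(\mu-\lambda_\tau)^\top G_\tau^\top\widehat q_\tau\le\beta mL^2T/2$. As $L\le n$, their sum gives
\begin{equation}\label{eq:master}
D(\mu)+\sum_{\tau=s}^t\Big[\mu^\top G_\tau^\top\widehat q_\tau+r_\tau^\top(q-\widehat q_\tau)-\lambda_\tau^\top G_\tau^\top q\Big]\le11n\Lambda\sqrt T .
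\end{equation}

On all such intervals we also have $\sum_\tau\lambda_\tau^\top G_\tau^\top q^\circ\le-\rho\sum_\tau\|\lambda_\tau\|_1+\Lambda L\sqrt{2T\kappa}$. For adversarial constraints this is immediate. For stochastic ones it holds with probability $1-\delta$, by Fact~\ref{f:az} applied to $\mathbb I\{\|\lambda_\tau\|_1\le\Lambda\}\lambda_\tau^\top G_\tau^\top q^\circ$ on each of at most $T^2$ intervals. So \eqref{eq:master} with $q=q^\circ$ yields
\begin{equation}\label{eq:slater}
D(\mu)+\sum_{\tau=s}^t\Big[\mu^\top G_\tau^\top\widehat q_\tau+\rho\|\lambda_\tau\|_1-L\Big]\le13n\Lambda\sqrt{T\kappa}\le\frac{\Lambda}{4m\beta}.
\end{equation}

\emph{Case $\zeta\le T^{1/4}$.} Suppose that $t+1$ is the first index with $\|\lambda_{t+1}\|_1\ge\zeta$. Let $s\le t$ be the last index with $\|\lambda_s\|_1\le L/\rho$. For $\mu=0$, only the first summand in \eqref{eq:slater} can be negative, and it is at least $-L$. Thus
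\[
\frac{\zeta^2}m\le\|\lambda_{t+1}\|_2^2\le\frac{L^2}{\rho^2}+2\beta L+\frac\zeta{2m}\le\frac\zeta{20m}+\frac1{50m}+\frac\zeta{2m},
\]
which contradicts $\zeta\ge20$. Hence $\|\lambda_t\|_1<\zeta\le T^{1/4}$ throughout, and no coordinate is ever clipped from above. It follows that $\beta\sum_tG_t^\top\widehat q_t\le\lambda_{T+1}$, so $V_T\le\zeta/\beta+\cE^q$.

\emph{Case $\zeta>T^{1/4}$.} Now $\|\lambda_t\|_1\le\Lambda$ holds by the choice of $\mathcal D$. Apply \eqref{eq:slater} with $s=1$, $t=T$, and $\mu$ equal to $T^{1/4}$ times the $i$-th unit vector:
\[
T^{1/4}\sum_{t=1}^Tg_{t,i}^\top\widehat q_t\le LT+\frac{\sqrt T}{2\beta}+\frac{T^{1/4}}{4\beta}\le\frac{\sqrt T}\beta .
\]
Hence $V_T\le T^{1/4}/\beta+\cE^q$.

\emph{Regret.} For safe $q$, inequality \eqref{eq:master} with $s=1$, $t=T$, and $\mu=0$ gives
\[
\sum_{t=1}^Tr_t^\top(q-q_t)\le11n\Lambda\sqrt T+\cE^q+\sum_{t=1}^T\lambda_t^\top G_t^\top q .
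\]
The last sum is nonpositive for adversarial constraints. For stochastic ones, apply the coordinatewise argument of \eqref{E4} to $\mathbb I\{\|\lambda_t\|_1\le\Lambda\}G_t\lambda_t$. It bounds the sum by $\Lambda L\sqrt{2T\ln(n/\delta)}$ with probability $1-\delta$. For stochastic rewards, the argument of \eqref{E5} gives $\sum_t(\overline r-r_t)^\top q\le L\sqrt{2T\ln(n/\delta)}$ with probability $1-\delta$.
\end{proof}

\end{document}
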